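# Tight Bounds for Worst-Case Rounding and Negative Load in Second-Order Diffusion on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order scheme (SOS) accelerates diffusion load balancing by reusing the flow of the previous round. Akbari, Berenbrink, Elsässer, and Kaaser bounded the effect of arbitrary rounding on SOS and the initial load that prevents negative load, and they asked for improvements of both bounds. We determine the worst-case order of both quantities on bounded-degree networks, for the standard edge weights and the optimal relaxation parameter. Let $n$ be the number of nodes, $s_{\max}$ the maximum speed, and $1-\lambda$ the eigenvalue gap.

Rounding changes the load of a node by $O(\sqrt{n s_{\max}/(1-\lambda)})$. On suitable 6-regular networks with very large initial loads, every threshold rule attains this bound, including rounding down and rounding to the nearest integer. This holds for gaps of every order between $n^{-2}$ and $1/(s_{\max}\log^2 n)$.

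Rounding can also cause permanent imbalance. For every $\xi>0$ and for each of these two rules, there are bounded-degree expanders on which SOS starts from constant discrepancy and has long-run average discrepancy $\Omega(n^{1/2-\xi})$. The first order scheme stays within $O(\log n)$ on the same instances.

For continuous SOS with initial imbalance $\Delta$, a minimum load of $O(\sqrt n\,\Delta)$ prevents negative load on every network, and some 6-regular networks need this much.

## I. Introduction

A parallel computation is only as fast as its most heavily loaded processor. Diffusion algorithms address this problem locally. The processors form a graph, and in synchronous rounds each of them shifts work to its neighbors, with the aim of making all loads proportional to the processor speeds.

The first order scheme (FOS) computes the flow over an edge from the current loads of its endpoints. The second order scheme (SOS) of Muthukrishnan, Ghosh, and Schultz [12] adds a multiple of the previous flow, which can reduce the balancing time almost quadratically. Both schemes are designed for *continuous* load. If the load consists of tokens, the flows have to be rounded. The resulting *discrete* process is usually judged by its *deviation*, the largest difference between the discrete and the continuous load of a node [13]. SOS has the additional problem of *negative load*: it may ask a node to send more than it holds.

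Akbari, Berenbrink, Elsässer, and Kaaser [1] studied both effects. Their bound for randomized rounding contains the number of nodes only through a factor $\sqrt{\log n}$. Their bounds for arbitrary rounding and for negative load contain a factor $\sqrt n$, and they close by asking whether these two bounds can be tightened. The factor $\sqrt n$ arises from a conversion between norms and does not occur for FOS, so one might expect to remove it.

In this paper we show that it cannot be removed. For the standard edge weights, both bounds can be improved by the square root of the eigenvalue gap, and the improved bounds are optimal for the class of bounded-degree networks. The exponent $1/2$ cannot be lowered even on expanders, with the usual rule of rounding down, long after the continuous process has converged.

The reason is that SOS is a weakly damped wave equation. We construct a network, the *lens*, that transfers a constant fraction of the energy of an oscillation from $\Theta(n)$ nodes to four nodes. This multiplies the amplitude by $\Theta(\sqrt n)$. We then show that actual rounding errors, which are dictated by the loads, can excite this oscillation.

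## II. Models and Results

*a) Heterogeneous Networks.* We use the model of [1], [6]. Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, degrees $d_i$, and maximum degree $d$. The speeds $s_i$ have minimum $1$ and maximum $s_{\max}$, and $S=\operatorname{diag}(s_i)$. The network is *homogeneous* if $s_{\max}=1$. Throughout we use the standard weights $\alpha_{ij}=1/(\max(d_i,d_j)+1)$. Put
$$(Lf)_i=\sum_{j\sim i}\alpha_{ij}(f_i-f_j),\qquad M=I-LS^{-1},\qquad N=S^{-1/2}MS^{1/2}.$$
The matrix $N$ is symmetric. Let $\lambda$ be the largest absolute value of an eigenvalue other than the simple eigenvalue $1$.

The load vector at the start of round $t\ge 0$ is $x(t)$. The balanced vector $\bar x$ has the same total and is proportional to the speeds. We write $\Delta=\|x(0)-\bar x\|_\infty$. In a homogeneous network, the *discrepancy* $\operatorname{disc}(x)$ is the maximum load minus the minimum load.

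*b) First Order Diffusion.* Continuous FOS is the iteration $x(t+1)=Mx(t)$. For homogeneous networks, Rabani, Sinclair, and Wanka [13] bound its deviation under arbitrary rounding by $O(d\log n/(1-\lambda))$. Sharper bounds are known for randomized rounding [14]. The authors of [4] improve the bound for a class of deterministic rules, and they show that some roundings leave a discrepancy of order $d$ times the diameter. In the related matching model, randomized rounding reaches discrepancy $3$ [3].

*c) Second Order Diffusion.* We always take the optimal relaxation parameter $\beta$ and write
$$\varepsilon=\sqrt{1-\lambda^2},\qquad \beta=\frac{2}{1+\varepsilon},\qquad \sigma=\beta-1=\frac{1-\varepsilon}{1+\varepsilon}.$$
Thus $\sqrt{1-\lambda}\le\varepsilon\le\sqrt{2(1-\lambda)}$ and $\sigma\le \mathrm e^{-2\varepsilon}$. The *scheduled flow* from $i$ to $j$ is
$$\hat y_{ij}(t)=\sigma\, y_{ij}(t-1)+\beta\alpha_{ij}\Big(\frac{x_i(t)}{s_i}-\frac{x_j(t)}{s_j}\Big). \tag{1}$$
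In round $0$, the numbers $\sigma$ and $\beta$ are replaced by $0$ and $1$. Here $y_{ij}=-y_{ji}$ is the flow actually sent, and $x_i(t+1)=x_i(t)-\sum_j y_{ij}(t)$.

The continuous process sends $y=\hat y$. A discrete process starts from integer loads and sends the floor or the ceiling of each scheduled flow. Adding the same multiple of $s_i$ to every $x_i(0)$ changes no flow, so in examples for discrete SOS we may use negative entries.

**Definition 1 (Threshold rules).** A *threshold rule* with threshold $\theta\in[0,1]$ sends $y_{ij}=R(\hat y_{ij})$, where $R$ is an odd function with $R(a)\in\{\lfloor a\rfloor,\lceil a\rceil\}$. It rounds $a>0$ down if the fractional part of $a$ is less than $\theta$, and up if it is greater than $\theta$.

The thresholds $1$, $1/2$, and $0$ correspond to rounding the amount sent down, to the nearest integer, and up. For every integer $y\ge1$,
$$a-y\in(\theta-1,\theta)\quad\Longrightarrow\quad R(a)=y. \tag{2}$$

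Elsässer, Monien, and Schamberger [7] bound the Euclidean distance between discrete and continuous SOS by $O(d\sqrt{ns_{\max}}/(1-\lambda))$. Theorem 8 of [1] gives the same bound for the deviation under arbitrary rounding. The method of [2] achieves deviation $O(d)$, but it simulates the continuous process rather than rounding (1).

The *transient load* of node $k$ is $\breve x_k(t)=x_k(t)-\sum_j\max(y_{kj}(t),0)$, and negative load occurs if it is negative. By Theorem 10 of [1], a minimum initial load of $O(\sqrt n\,\Delta/\sqrt{1-\lambda})$ prevents this in continuous SOS. We know of no later improvement of either theorem and of no matching lower bound.

*d) Related Techniques.* Difference schemes that are stable in the Euclidean norm are known to be sometimes unstable in the maximum norm [15]. Deducing growth from approximate eigenvectors is the idea behind pseudospectra [16]. Ganguly and Srivastava [8] obtain localized eigenvectors by gluing two trees with opposite signs. Our network also joins two tree-like halves, but it varies the branching so that the mass of the vector collects at the top and at the bottom. Oscillations sustained by rounding are known in digital filters [10] and in quantized first order averaging [5]. In Section V-A we solve the process in the direction of space instead of time, as is done for permutive cellular automata [9].

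### A. New Results

*Result I.* Every discrete SOS process has deviation $O(d\sqrt{ns_{\max}/(1-\lambda)})$ (Theorem 3). For every threshold rule there are 6-regular networks and initial loads with deviation $\Omega(\sqrt{ns_{\max}/(1-\lambda)})$ (Theorem 6). Here $s_{\max}$ is any positive integer, and the gap may have any order between $n^{-2}$ and $1/(s_{\max}\log^2n)$.

*Result II.* The initial loads in Result I are very large, and the deviation is measured at an early time. We therefore also construct homogeneous instances that start almost balanced and have long-run average discrepancy
$$\Omega\Big(n^{1/2-O(\sqrt{1-\lambda})}\big/\sqrt{1-\lambda}\Big).$$
For adversarial rounding, the network is 6-regular, the initial discrepancy is $1$, and the gap may have any order between $n^{-2}$ and a small constant (Theorem 7). The loss in the exponent is necessary up to its constant (Observation 1). For a fixed threshold rule with $\theta>0$, the maximum degree and the initial discrepancy are $O(1/\sqrt{1-\lambda})$, and the gap may have any order between $n^{-1}$ and a small constant (Theorem 8). A constant gap gives the expanders mentioned in the abstract.

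*Result III.* Continuous SOS never produces negative load if every node starts with at least $7\sqrt n\,\Delta$, whatever the gap and the speeds (Theorem 9). On some homogeneous 6-regular networks a minimum load of $\Omega(\sqrt n\,\Delta)$ is necessary (Theorem 10).

Unless stated otherwise, all implied constants are absolute.

## III. An Upper Bound on the Deviation

In this section we improve the deviation bound of [1]. We keep its error propagation formula and estimate the differences along edges directly.

Let $e_{ij}=\hat y_{ij}-y_{ij}$ be the rounding error and $(\operatorname{div}e)_i=\sum_{j\sim i}e_{ij}$. By (1), we have $x(1)=Mx(0)+\operatorname{div}e(0)$ and
$$x(t+1)=\beta Mx(t)-\sigma x(t-1)+\operatorname{div}e(t)\qquad(t\ge1). \tag{3}$$
Define polynomials by $q_{-1}=0$, $q_0=1$, and $q_{t+1}(\mu)=\beta\mu q_t(\mu)-\sigma q_{t-1}(\mu)$. Put $Q(t)=q_t(M)$. If $x^C$ is the continuous process with the same initial load, then induction on (3) gives the formula of [1, Lemmas 2 and 6]:
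$$x_k(T)-x^C_k(T)=\sum_{t=0}^{T-1}\sum_{\{i,j\}\in E}\big(Q_{ki}(t)-Q_{kj}(t)\big)\,e_{ij}(T-1-t). \tag{4}$$
The polynomials $p_t=q_t-\sigma\mu q_{t-1}$ obey the same recurrence as $q_t$, with $p_0=1$ and $p_1=\mu$. Hence $x^C(t)=p_t(M)x(0)$.

**Lemma 1.** For $|\mu|\le\lambda$ and $t\ge0$, both $\sqrt{1-\mu^2}\,|q_t(\mu)|$ and $|p_t(\mu)|$ are at most $2\mathrm e^{-\varepsilon t/2}$.

*Proof.* Write $\mu=\lambda\cos\phi$. Since $\beta\lambda=2\sqrt\sigma$, the recurrences have the solutions
$$q_t=\sigma^{t/2}\,\frac{\sin (t+1)\phi}{\sin\phi},\qquad p_t=\sigma^{t/2}\Big(\cos t\phi+\varepsilon\cos\phi\,\frac{\sin t\phi}{\sin\phi}\Big),$$
understood as limits if $\sin\phi=0$. We have $\sqrt{1-\mu^2}\le\varepsilon+|\sin\phi|$ and $|\sin t\phi|\le t|\sin\phi|$. So both quantities are at most $\mathrm e^{-\varepsilon t}(2+\varepsilon t)\le2\mathrm e^{-\varepsilon t/2}$. ∎

**Lemma 2.** For every node $k$ and every $t\ge 0$,
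$$\sum_{\{i,j\}\in E}\alpha_{ij}\big(Q_{ki}(t)-Q_{kj}(t)\big)^2\le6s_k\,\mathrm e^{-\varepsilon t}.$$

*Proof.* Since $Q(t)=S^{1/2}q_t(N)S^{-1/2}$, the left side equals $s_k[q_t(N)^2(I-N)]_{kk}$. The eigenvalue $1$ contributes nothing, so Lemma 1 bounds this by $4s_k\mathrm e^{-\varepsilon t}[(I+N)^{-1}]_{kk}$.

The inequality $(f_i-f_j)^2\le2f_i^2+2f_j^2$ and the choice of weights give
$$I+N\succeq2\operatorname{diag}(N_{jj}),\qquad N_{jj}\ge\frac1{d_j+1}. \tag{5}$$
In particular, $0\le N_{kj}\le\alpha_{kj}\le N_{jj}$ for $j\sim k$. From $(I+N)^{-1}=I-N+N(I+N)^{-1}N$ we now obtain
$$[(I+N)^{-1}]_{kk}\le1-N_{kk}+\sum_j\frac{N_{kj}^2}{2N_{jj}}\le1+\frac12\sum_{j\sim k}\alpha_{kj}\le\frac32.\qquad∎$$

**Theorem 3.** Every discrete SOS process satisfies $|x_k(T)-x_k^C(T)|=O\big(d\sqrt{ns_k/(1-\lambda)}\big)$ for all $k$ and $T$.

*Proof.* Lemma 2 and the Cauchy–Schwarz inequality yield
$$\sum_{\{i,j\}\in E}|Q_{ki}(t)-Q_{kj}(t)|\le\sqrt{6(d+1)|E|s_k}\;\mathrm e^{-\varepsilon t/2}. \tag{6}$$
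Insert this into (4), use $|e_{ij}|<1$, and sum over $t$. ∎

**Observation 1.** On homogeneous networks of constant maximum degree $d\ge3$, the factor $\sqrt n$ in Theorem 3 can be replaced by $n^{1/2-\varepsilon/(4\ln d)}$.

*Proof.* Let $t_0=\ln n/(2\ln d)$. By (6), the terms with $t\ge t_0$ sum to $O(\sqrt n\,\mathrm e^{-\varepsilon t_0/2}/\varepsilon)$, as required. For $t<t_0$, only the $O(\sqrt n)$ edges within distance $t$ of $k$ contribute. These terms therefore sum to $O(n^{1/4}/\varepsilon)$. ∎

## IV. The Lens Network

In this section we construct the network behind all our lower bounds. We determine its eigenvalue gap and then exhibit an approximate eigenvector.

### A. Construction and Eigenvalue Gap

Fix integers $r\ge3$, $h\ge2r+1$, $s\ge1$, and $\ell$ with $\sqrt s\le\ell\le4^h$. Let
$$b_j=\begin{cases}4&1\le j\le r,\\2&r<j<h-r,\\1&h-r\le j<h,\\3&j=h.\end{cases}$$

**Definition 2 (Lens).** One *half* of the network $G(h,r,\ell,s)$ has levels $V_0,\dots,V_{2h}$ and $W_1,\dots,W_\ell$, joined by the following *vertical* edges.

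1. The levels $V_0,\dots,V_{2h-1}$ form two trees whose roots make up $V_0$. Each root has three children. For $1\le j<h$, each node of $V_{2j-1}$ has $b_j$ children and each node of $V_{2j}$ has two.
2. The level $V_{2h}$ has $6\cdot4^{h-1}$ nodes, as does $V_{2h-1}$. These two levels are joined by a connected 3-regular bipartite graph whose second largest adjacency eigenvalue is at most $2\sqrt2$.
3. A path with $\ell$ new nodes is attached to each of the six nodes of $V_1$. The $a$-th nodes of these paths form $W_a$.

Take two halves, marked $+$ and $-$. For each level of vertical degree at most $4$, join its two copies by a 2-regular bipartite graph of *twin* edges. Then raise all degrees to $6$ by placing a regular graph of *horizontal* edges inside each copy of each level. Nodes in the levels $V_i$ have speed $s$, and nodes in the levels $W_a$ have speed $1$.

The graph in item 2 exists by Marcus, Spielman, and Srivastava [11], whose repeated 2-lifts of $K_{3,3}$ give such a graph with $3\cdot2^k$ nodes per side for every $k$. The horizontal edges exist as well. The two roots of a half need one edge, and every other level has even size at least $6$.

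From now on $V_i$ denotes $V_i^+\cup V_i^-$, and likewise for $W_a$. All weights equal $1/7$. Both $n$ and $|V_{2h}|$ are $\Theta(4^h)$.

**Lemma 4.** The lens has $1-\lambda=\Theta(\ell^{-2})$ and $\varepsilon\le2/\ell$.

*Proof.* The second largest eigenvalue $\lambda_2$ satisfies
$$1-\lambda_2=\min_{f\text{ nonconstant}}\ \frac{f^{\mathsf T}Lf}{\min_c\sum_us_u(f_u-c)^2}.$$
Take $f=a$ on $W_a$ and $f=0$ elsewhere. The numerator is $12\ell/7$. The twelve paths together with $V_1$ contribute at least $\ell^3$ to the denominator. Hence $1-\lambda\le12/(7\ell^2)$ and $\varepsilon\le2/\ell$.

For the converse, let $f$ be any real vector, and let $\mathcal E$ be the sum of $(f_u-f_v)^2$ over vertical and twin edges. By expansion, $f$ is within Euclidean distance $O(\sqrt{\mathcal E})$ of a constant $c^\pm$ on $V^\pm_{2h-1}\cup V^\pm_{2h}$. The twin edges then give $|V_{2h}|(c^+-c^-)^2=O(\mathcal E)$. Let $a_i$ be the Euclidean norm of $f-c^+$ on $V_i$. It follows that $a_{2h}$ and $a_{2h-1}$ are $O(\sqrt{\mathcal E})$.

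For $i\le2h-2$, let $m_i$ be the number of children of a node of $V_i$, and let $\mathcal E_i$ be the part of $\mathcal E$ between $V_i$ and $V_{i+1}$. The triangle inequality gives $\sqrt{m_i}\,a_i\le a_{i+1}+\sqrt{\mathcal E_i}$. Put $\mathcal E_{2h-1}=a_{2h-1}^2$. Since $m_i\ge2$ for even $i$,
$$a_i\le2\sum_{j=i}^{2h-1}2^{-(j-i)/4}\sqrt{\mathcal E_j}.$$
Young's convolution inequality gives $\sum_ia_i^2=O(\mathcal E)$. On each $W_a$, the norm of $f-c^+$ is at most $a_1+\sqrt{\ell\mathcal E}$. Therefore
$$\sum_us_u(f_u-c^+)^2=O\big((s+\ell^2)\mathcal E\big)=O(\ell^2\mathcal E), \tag{7}$$
so $1-\lambda_2=\Omega(\ell^{-2})$. Finally, all eigenvalues are at least $-5/7$ by (5). ∎

### B. An Approximate Eigenvector

Call a vector *even* if it is constant on every level. Call it *odd* if it is constant on each copy of every level, with opposite values on the two copies. The matrix $M$ preserves both properties.

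In the next lemma $M$ is the diffusion matrix of the lens, but $\varepsilon$ is a free parameter, with $\beta=2/(1+\varepsilon)$ and $\sigma=\beta-1$. This lets us apply the lemma when the lens is part of a larger network.

**Lemma 5.** There is a constant $c_0\in(0,1]$ with the following property. In the *even case* let $\nu=3$. In the *odd case* let $\nu=7$ and assume $s=1$. Suppose that $\varepsilon>0$ and $\eta\ge0$ satisfy $\sqrt s\,(\varepsilon+\eta)\le c_02^{-r}$. Put
$$\omega=\arccos\Big(1-\frac\nu{7s}\Big),\quad z=\mathrm e^{\mathrm i\omega-\eta},\quad \mu=\frac{z^{-1}+\sigma z}{\beta},\quad \Lambda=\exp(3h2^{-r}).$$
Then there is an even (respectively odd) vector $g\in\mathbb C^n$ such that:

1. $g=1$ on $V_{2h}^+$, and $|g|\le1/2$ on $V_{2h-1}$.
2. The residual $\rho=M^{\mathsf T}g-\mu g$ vanishes outside $V_0\cup W_\ell$, and $\sum_k\sqrt{s_k}\,|\rho_k|=O\big((\varepsilon+\eta)\Lambda\sqrt n\big)$.
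3. $\|g\|_1=O\big(n+n\ell\sqrt s\,(\varepsilon+\eta)\big)$.

*Proof.* Define $\zeta$ by $\mu=1-(\nu+\zeta)/(7s)$. With $\phi=\omega+\mathrm i\eta$ we have $\mu=\cos\phi-\mathrm i\varepsilon\sin\phi$. Since $\omega$ and $\eta$ are $O(1/\sqrt s)$,
$$|\zeta|=7s\,|\cos\omega-\mu|=O\big(\sqrt s\,(\varepsilon+\eta)\big).$$
We choose $c_0$ so that $|\zeta|\le2^{-r}$. The residual of any vector $g$ is given by
$$7\rho_k=\frac{\nu+\zeta}{s}\,g_k-\frac1{s_k}\sum_{u\sim k}(g_k-g_u).$$
Horizontal edges contribute nothing to the sum. Where twin edges are present, they contribute $(\nu-3)g_k$.

*a) Construction and proof of item 1.* Write $g_i$ for the value on $V_i^+$. Let $\gamma$ be a root of $\gamma+\gamma^{-1}=2-(3+\zeta)/s$ with $|\gamma|\le1$. Give $g$ the value $\gamma^ag_1$ on $W_a^+$. Then $\rho$ vanishes on $W_1,\dots,W_{\ell-1}$. On $W_\ell$ we have $|\rho_k|\le|1-\gamma||g_1|/7$, where $|1-\gamma|^2=|\gamma||3+\zeta|/s\le4/s$.

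Set $g_{2h}=1$ and $g_{2h-1}=-\zeta/3$, which gives item 1. Continue upwards by
$$\begin{aligned}g_{2j-2}&=-b_jg_{2j}+(\tau_j-\zeta)g_{2j-1}&&(1\le j\le h),\\ g_{2j-1}&=-2g_{2j+1}-\zeta g_{2j}&&(1\le j<h),\end{aligned}$$
where $\tau_1=6-\gamma-\nu$, $\tau_j=5-\nu$ for $2\le j\le r$, and $\tau_j=b_j-2$ for $j>r$. These choices make $\rho$ vanish on $V_1,\dots,V_{2h}$. On $V_0$ we have $|\rho_k|=|\zeta g_0+3g_1|/(7s)$. Note that $|\tau_j|\le4$ for all $j$, and $\tau_j=0$ for $r<j<h-r$.

*b) Proof of item 2.* Let $B_j=b_{j+1}\cdots b_h$ and $w_j=2^{j-h}B_j$. Then $w_h=1$ and
$$w_j=\tfrac32\cdot2^{-\min(j,\,r,\,h-1-j)}\qquad(0\le j<h).$$
Define $\Lambda_h=1$ and
$$\Lambda_{j-1}=\Lambda_j\Big(1+\frac{|\zeta|(|\tau_j|+|\zeta|)}{w_j}\Big)(1+w_{j-1}).$$
Downward induction on the two recurrences shows that
$$|g_{2j}|\le B_j\Lambda_j,\qquad|g_{2j-1}|\le|\zeta|\,2^{h-j}\Lambda_j. \tag{8}$$
To bound $\Lambda_j$, we use
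$$\sum_{i>j}w_{i-1}\le O(1)+\tfrac32(h-j)2^{-r},\qquad \frac{|\zeta|^2}{w_i}\le2^{-r},\qquad\sum_{i:\,\tau_i\ne0}\frac1{w_i}=O(2^r).$$
Together with $|\zeta|\le 2^{-r}$, these give $\Lambda_j=O\big(\exp(3(h-j)2^{-r})\big)$. Thus $|g_0|=O(2^h\Lambda)$ and $|g_1|=O(|\zeta|2^h\Lambda)$. Each of the $16$ nodes of $V_0\cup W_\ell$ therefore satisfies $\sqrt{s_k}\,|\rho_k|=O(|\zeta|2^h\Lambda/\sqrt s)$, which proves item 2.

*c) Proof of item 3.* Since $|\zeta|\le w_j$, both bounds in (8) are at most $B_j\Lambda_j$. Moreover, $|V_{2j-1}|\le|V_{2j}|$ and $|V_{2j}|B_j=O(2^{h+j})$. As $r\ge 3$ and $\mathrm e^{3/8}<2$, the levels $V_i$ contribute
$$O\Big(4^h\sum_j(\mathrm e^{3/8}/2)^{h-j}\Big)=O(n)$$
to $\|g\|_1$. The paths contribute at most $12\ell|g_1|=O(\ell|\zeta|n)$. ∎

The vector $g$ enters our proofs through the following identity.

**Observation 2.** In the setting of Lemma 5, suppose that $v(t+1)=\beta Mv(t)-\sigma v(t-1)+F(t)$. Then $A(t)=z^t\,g^{\mathsf T}\big(v(t)-\sigma z\,v(t-1)\big)$ satisfies
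$$A(t+1)-A(t)=z^{t+1}\big(\beta\rho^{\mathsf T}v(t)+g^{\mathsf T}F(t)\big). \tag{9}$$
If the recurrence holds for all $t\ge1$, the sequence $v$ is bounded, and $\eta=0$, then
$$2\|\rho\|_1\,\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|v(t)\|_\infty\ \ge\ \liminf_{T\to\infty}\frac1T\Big|\sum_{t=1}^Tz^{t+1}g^{\mathsf T}F(t)\Big|. \tag{10}$$

*Proof.* For (9), substitute $\beta g^{\mathsf T}M=(z^{-1}+\sigma z)g^{\mathsf T}+\beta\rho^{\mathsf T}$. For (10), sum (9) over $t$ and use that $A$ is bounded. ∎

For homogeneous examples we write $G(h,\ell)$ for the lens with $s=1$ and $r=\lfloor\log_2\min(h,c_0\ell/4)\rfloor$. It is defined whenever $h$ and $\ell$ exceed an absolute constant and $\ell\le4^h$. Lemma 5 applies to it for all $\eta\le\varepsilon\le2/\ell$, and
$$\Lambda=O\big(n^{O(1/\ell)}\big). \tag{11}$$
In particular, $\Lambda=O(1)$ if $\ell\ge h$.

## V. Lower Bounds for Discrete SOS

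Large coefficients in (4) do not by themselves give a lower bound, because the rounding errors cannot be chosen freely. In this section we realize suitable errors in three ways: through the initial load, through an adversary, and through oscillators built into the network.

### A. Deviation under Threshold Rules

**Theorem 6.** There is a constant $C$ such that the following holds for all integers $s\ge1$, $h\ge C$, and $\ell$ with $C\sqrt s\,h\le\ell\le4^h$. For every threshold rule there is a nonnegative integer initial load on $G(h,\lfloor\log_2h\rfloor,\ell,s)$ for which the deviation after $\ell$ rounds is
$$\Omega(\ell\sqrt{ns})=\Omega\Big(\sqrt{ns_{\max}/(1-\lambda)}\Big).$$

*Proof.* Fix a root $o\in V_0$.

*a) The bottom edges have a large effect on $o$.* Let $f=3(\mathbf 1_{V_{2h-1}}-\mathbf 1_{V_{2h}})$ and $v(t)=Q(t)f$. We claim that
$$\sum_{t<\ell}|v_o(t)|=\Omega(\ell\sqrt{ns}). \tag{12}$$
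Apply the even case of Lemma 5 with $\eta=C'/\ell$, where $C'\ge2$ is a constant fixed below. The lemma applies if $C$ is large compared with $C'$. We have $\Lambda\le\mathrm e^6$ and $\varepsilon\le\eta\le1$.

Identity (9) holds for $t\ge0$ with $F=0$ and $v(-1)=0$. By item 1 of the lemma, $|A(0)|=|g^{\mathsf T}f|\ge|V_{2h}|$. Since $A(t)\to0$,
$$|V_{2h}|\le2\sum_{t\ge0}\mathrm e^{-\eta t}|\rho^{\mathsf T}v(t)|.$$
By (6) we have $|v_k(t)|=O(\sqrt{ns_k})$, so item 2 gives $|\rho^{\mathsf T}v(t)|=O(\eta n)$. The terms with $t\ge\ell$ thus contribute $O(\mathrm e^{-C'}n)$. We fix $C'$ so that this is at most $|V_{2h}|/2$.

For $t<\ell$, the vector $v(t)$ is even. It also vanishes on $W_\ell$, because $q_t$ has degree $t$. Hence $|\rho^{\mathsf T}v(t)|=O(\eta\sqrt{n/s})\,|v_o(t)|$, and (12) follows.

*b) The initial load can prescribe the errors.* Put $T=2h-1+\ell$ and rename the levels $V_{2h},\dots,V_1,W_1,\dots,W_\ell$ as $U_0,\dots,U_T$. Under a threshold rule an even load vector stays even, and twin and horizontal edges have scheduled flow zero.

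Let $x_i(t)$ be the load of a node of $U_i$. Let $y_i(t)$, $\hat y_i(t)$, and $e_i(t)$ refer to an edge from $U_{i+1}$ to $U_i$. For $1\le i<T$, a node of $U_i$ has exactly one neighbor in $U_{i+1}$ and some number $k_i$ of neighbors in $U_{i-1}$. Load conservation therefore reads
$$\begin{aligned}x_0(t+1)&=x_0(t)+3y_0(t),\\ y_i(t)&=x_i(t+1)-x_i(t)+k_iy_{i-1}(t)+y_i^*(t)\qquad(1\le i<T).\end{aligned} \tag{13}$$
Here $y_i^*=0$ unless $U_i=V_1$, in which case $y^*_i$ is the flow to the root. We give the roots initial load $0$, so this flow is determined by the loads of $V_1$ up to time $t$.

For every pair $(i,t)$ with $i+t<T$, prescribe one of the intervals
$$I_{\rm high}=(\theta-\tfrac27,\ \theta),\qquad I_{\rm low}=(\theta-1,\ \theta-\tfrac57).$$
We construct an initial load for which every such $e_i(t)$ lies in its prescribed interval.

Let $Z$ be a large integer. Set $x_0(0)=0$ and $y_0(t)=Z^{t+1}$ for $t<T$, which determines $x_0(t)$ for $t\le T$. Now suppose that $x_i(t)$ is defined for $t\le T-i$ and $y_i(t)$ for $t<T-i$. As $x_{i+1}(t)$ ranges over the integers, $\hat y_i(t)$ ranges over an arithmetic progression whose step is less than $2/7$. So for each $t<T-i$ we can choose an integer $x_{i+1}(t)$ that puts $\hat y_i(t)-y_i(t)$ into the prescribed interval. Equation (13) then defines integers $y_{i+1}(t)$ for $t<T-i-1$, and we continue with the next level.

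Let $Z\to\infty$ with the network fixed. We claim that $x_i(t)=O(Z^{i+t})$ and that $y_i(t)/Z^{i+t+1}$ has a positive limit. This is clear for $i=0$. If it holds for $i$, then by (1), $x_{i+1}(t)$ is a positive constant times $y_i(t)$, up to $O(Z^{i+t})$. By (13), $y_{i+1}(t)=x_{i+1}(t+1)+O(Z^{i+t+1})$. This proves the claim for $i+1$.

For large $Z$, all the $y_i(t)$ are therefore positive, and (2) gives $R(\hat y_i(t))=y_i(t)$. Start the process from the loads $x_i(0)$. By induction on $t$, it reproduces the constructed loads for $i+t\le T$ and the constructed flows for $i+t<T$.

*c) Comparison of two runs.* Grouping the edges in (4) by level gives
$$x_o(\ell)-x_o^C(\ell)=\sum_{t<\ell}\sum_{i<T}K_i(t)\,e_i(t)+O(\ell\sqrt s).$$
The coefficients $K_i(t)$ do not depend on the run, and $K_0(t)=v_o(\ell-1-t)$. The last term bounds the twelve edges between $V_0$ and $V_1$, by Lemma 2. If $i+t\ge T$, then $U_i=W_a$ with $a\ge\ell-t$. Such edges have distance greater than $\ell-1-t$ from $o$, so $K_i(t)=0$.

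In a first run, prescribe $I_{\rm high}$ where $K_i(t)\ge0$ and $I_{\rm low}$ elsewhere. In a second run, prescribe the opposite. Points of the two intervals differ by at least $3/7$. The signed deviations of the two runs therefore differ by at least
$$\tfrac37\sum_{t<\ell}|v_o(t)|-O(\ell\sqrt s).$$
By (12), one of the runs has deviation $\Omega(\ell\sqrt{ns})$. Adding a multiple of the speed vector makes its loads nonnegative. ∎

### B. Permanent Imbalance under Arbitrary Rounding

An adversary can choose the sign of each error. The difficulty is to keep the scheduled flows away from the integers, so that the errors also have constant size. We use the non-vertical edges for this purpose.

**Theorem 7.** Let $h$ and $\ell\le4^h$ be sufficiently large. On $G(h,\ell)$ there is a discrete SOS process with initial discrepancy $1$ and
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\operatorname{disc}(x(t))=\Omega\big(\ell\,n^{1/2-O(1/\ell)}\big).$$
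For $\ell\ge h$ this is $\Omega\big(\sqrt{n/(1-\lambda)}\big)$.

*Proof.* The twin and horizontal edges form a cubic graph on $V_{2h}$. Greedily select at least $|V_{2h}|/10$ *centers* whose closed neighborhoods in this graph are disjoint. Mark one vertical edge at each center. Initially each center has load $1$ and every other node has load $0$.

We maintain two conditions at every center:

- at least two of its three non-vertical edges have non-integral scheduled flow;
- the scheduled flow on its marked edge has distance at least $1/8$ from the integers.

They hold in round $0$, where all flows out of a center are scheduled as $1/7$.

Take $g$ and $z$ from the even case of Lemma 5 with $\eta=0$. In round $t$, round every vertical edge so that
$$\operatorname{Re}\big(z^{t+1}(g_i-g_j)\big)\,e_{ij}(t)\ge0.$$
At each center reserve two non-vertical edges with non-integral scheduled flow, and round all remaining edges arbitrarily. For the flows out of the center on the reserved edges, consider three options: both floors, the ceiling on the first edge only, and both ceilings.

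Passing from one option to the next changes the scheduled flow of round $t+1$ by $5\beta/7-1$ on the switched edge. It changes the scheduled flow by $-\beta/7$ on every other edge out of the center. Edges at other centers are unaffected.

For large $\ell$ we have $7/4<\beta<2$. Then $\beta/7$ and $2\beta/7$ have distance more than $1/4$ from the integers, so at most one option violates the condition on the marked edge. Also, none of $\beta/7$, $2\beta/7$, $4\beta/7$, $5\beta/7$ is an integer, so each non-vertical edge becomes integral under at most one option. Of two options that are good for the marked edge, one therefore makes at most one non-vertical edge integral. Choosing it preserves both conditions.

Apply (10) to $v(t)=x(t)-\bar x$ and $F(t)=\operatorname{div}e(t)$. The sequence $v$ is bounded by Lemma 1 and Theorem 3. We have
$$g^{\mathsf T}F(t)=\sum_{\{i,j\}\in E}(g_i-g_j)e_{ij}(t).$$
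Non-vertical edges contribute zero because $g$ is even. Every vertical edge contributes a nonnegative amount to $\operatorname{Re}(z^{t+1}g^{\mathsf T}F(t))$. Every marked edge contributes at least $|\cos(t\omega+\phi_0)|/16$, for a fixed phase $\phi_0$.

Since $|\cos|\ge\cos^2$ and $0<\omega<\pi$, the right side of (10) is $\Omega(n)$. Now use $\|\rho\|_1=O(\Lambda\sqrt n/\ell)$, equation (11), and $\operatorname{disc}(x(t))\ge\|v(t)\|_\infty$. ∎

### C. Permanent Imbalance under Threshold Rules

We now replace the adversary by oscillators that the rounding rule itself keeps running. They are attached to the lens by edges of small weight, on which the influence of the lens is rounded away.

**Theorem 8.** Fix a threshold rule with $\theta\in(0,1]$, and let $h$ and $\ell\le2^h$ be sufficiently large. There is a homogeneous network with $n=\Theta(4^h)$ nodes, maximum degree $O(\ell)$, and $1-\lambda=\Theta(\ell^{-2})$, and an integer initial load of discrepancy $O(\ell)$, such that
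$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\operatorname{disc}(x(t))=\Omega\big(\ell\,n^{1/2-O(1/\ell)}\big).$$
The constants may depend on $\theta$. In particular, for every $\xi>0$, a large constant $\ell$ gives bounded-degree expanders with constant initial discrepancy and long-run average discrepancy $\Omega(n^{1/2-\xi})$.

*Proof.* We choose constants in the following order. First comes an absolute integer $J\ge1$, specified in part d). Then $\Gamma$ is chosen large in terms of $J$ and $\theta$. Finally, $\ell$ is assumed large in terms of all three.

Let $\delta=1$ if $\theta=1$, and $\delta=0$ otherwise. Choose $d\in[\Gamma\ell,2\Gamma\ell]$ such that $32J+8$ divides $d+1$, and put
$$\kappa=\frac12+\frac\delta{16J+4},\qquad D=\kappa(d+1).$$
Then $D$ is an even integer, and $D<d\le\ell^2\le4^h$.

*a) The network.* Remove the horizontal edges of $V_{2h}$ from $G(h,\ell)$. Join each node of $V_{2h}^\pm$ to its own new node by a *feed* edge, and call the sets of new nodes $H^\pm$. Join $H^+$ to $H^-$ by a $D$-regular bipartite graph of *cross* edges. Raise the degrees of the new nodes to $d$ by regular graphs inside $H^+$ and $H^-$. Edges of the lens keep weight $1/7$, and all new edges have weight $1/(d+1)$.

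The test vector in Lemma 4, extended by zero, again gives $\varepsilon\le2/\ell$. Inequality (7) did not use horizontal edges, and the new nodes satisfy
$$\sum_{u\in H^+\cup H^-}(f_u-c^+)^2\le2\sum_{u\in V_{2h}}(f_u-c^+)^2+2(d+1)f^{\mathsf T}Lf.$$
By (5), every eigenvalue is at least $-1+2/(d+1)$. Since $d\le\ell^2$, we get $1-\lambda=\Theta(\ell^{-2})$ with absolute constants.

Put $X_0=D(2J+\delta/2)+J$ and $X_1=\delta D/2$. The initial load is $\pm X_0$ on $H^\pm$ and $0$ elsewhere. Regarding $H^\pm$ as one more level, the load vector stays odd, because $R$ is odd.

*b) The response of the lens.* Let $v(t)$ be the restriction of $x(t)$ to the lens, and let $M_0$ be the diffusion matrix of $G(h,\ell)$. Let $P(t)$ be the flow out of $H^+$ on a feed edge, with $P(-1)=0$. Put $\chi=\mathbf 1_{V_{2h}^+}-\mathbf 1_{V_{2h}^-}$.

Horizontal edges do not affect the action of $M_0$ on odd vectors. As in (3), we therefore have $v(t+1)=\beta M_0v(t)-\sigma v(t-1)+F(t)$ for $t\ge0$, where $v(0)=v(-1)=0$ and
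$$F(t)=\big(P(t)-\sigma P(t-1)\big)\chi+\operatorname{div}_0e(t). \tag{14}$$
The last term includes only edges of the lens. It is odd, and its entries have absolute value at most $6$.

For a real odd vector $f$, a twin edge at $u$ has squared difference $4f_u^2$. Every node without twin edges has a parent with twin edges. Hence $f^{\mathsf T}(I-M_0)f\ge c\|f\|_2^2$ for an absolute constant $c>0$. The eigenvalues of $M_0$ on odd vectors thus lie in $[-5/7,1-c]$, which is contained in $[-\lambda,\lambda]$ for large $\ell$. By Lemma 1, $q_t(M_0)$ has norm $O(\mathrm e^{-\varepsilon t/2})$ on odd vectors.

Suppose that $|P|\le J$ in all rounds before $t$. Then $v(t)=\sum_{t'<t}q_{t'}(M_0)F(t-1-t')$ has Euclidean norm $O(J\ell\sqrt n)$. Its $\Theta(n)$ entries on $V_{2h}$ have equal absolute values, so
$$|v_u(t)|=O(J\ell)\qquad(u\in V_{2h}). \tag{15}$$

*c) The oscillators never stop.* We claim that the load and the outgoing flows of each node of $H^+$ are as follows.

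| $t \bmod 4$ | $0$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|
| load | $X_0$ | $X_1$ | $-X_0$ | $-X_1$ |
| flow per cross edge | $2J$ | $2J+\delta$ | $-2J$ | $-2J-\delta$ |
| feed flow $P(t)$ | $J$ | $J$ | $-J$ | $-J$ |

These flows produce these loads, because $X_0-2JD-J=X_1$ and $X_1-(2J+\delta)D-J=-X_0$. It remains to verify the flows, which we do by induction on $t$.

Assume that the table is correct before round $t$, so that (15) holds. Note that $\kappa(2J+\delta/2)=J+3\delta/8$ and that $2-\beta=1-\sigma=O(1/\ell)$. By (1) and (15), the scheduled flows in round $t$ are within $O(J/\ell+J/\Gamma)$ of the following values.

| | $t=0$ | $t\equiv1 \pmod 4$ | $t\equiv0 \pmod 4$, $t>0$ |
|---|---|---|---|
| cross edge | $2J+\frac34\delta$ | $2J+\delta+\frac{\delta}{8J+2}$ | $2J+\frac12\delta$ |
| feed edge | $J+\frac38\delta$ | $J+\kappa\delta$ | $J+\frac34\delta$ |

For $t\equiv3$ and $t\equiv2$, the values are the negatives of the second and third columns, respectively.

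Subtract from each displayed value the flow claimed for it. If $\theta<1$, the result is $0$. If $\theta=1$, it lies strictly between $0$ and $1$. In both cases it lies in $(\theta-1,\theta)$, with a positive margin that depends only on $J$ and $\theta$. For large $\Gamma$ and $\ell$, the term $O(J/\ell+J/\Gamma)$ is smaller than this margin. By (2) and the oddness of $R$, the claimed flows are sent in round $t$.

*d) Resonance.* Apply the odd case of Lemma 5 to $M_0$, with $\eta=0$ and with the value of $\varepsilon$ that belongs to the whole network. Then $z=\mathrm i$, $g^{\mathsf T}\chi=|V_{2h}|$, and $\|g\|_1\le C_g|V_{2h}|$ for an absolute constant $C_g$.

Over any four consecutive rounds $t\ge1$, the numbers $\mathrm i^t(P(t)-\sigma P(t-1))$ sum to $2J(1+\mathrm i)(1-\mathrm i\sigma)$. This has modulus at least $2J$. Also $|g^{\mathsf T}\operatorname{div}_0e(t)|\le6\|g\|_1$. By (14), the right side of (10) is therefore at least $(J/2-6C_g)|V_{2h}|$.

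We take $J\ge12C_g+2$, so that this is $\Omega(n)$. The sequence $v$ is bounded by part b). Since $\|\rho\|_1=O(\Lambda\sqrt n/\ell)$ and $\operatorname{disc}(x(t))\ge\|v(t)\|_\infty$, the theorem follows from (10) and (11). ∎

## VI. Negative Load for SOS

In this section we consider the continuous process. The proof in [1] adds up the contributions of all earlier rounds to the current flow. We save a factor $1/\sqrt{1-\lambda}$ by bounding the flow spectrally.

**Theorem 9.** Continuous SOS satisfies $\breve x_k(t)\ge\bar x_k-6\sqrt{ns_k}\,\Delta\,\mathrm e^{-\varepsilon t/2}$. In particular, no negative load occurs if every node starts with load at least $7\sqrt n\,\Delta$.

*Proof.* The vector $v=S^{-1/2}(x(0)-\bar x)$ is orthogonal to the eigenvector of $N$ with eigenvalue $1$, and $\|v\|_2\le\sqrt n\,\Delta$. Since $x(t)-\bar x=S^{1/2}p_t(N)v$, Lemma 1 gives
$$|x_k(t)-\bar x_k|\le2\sqrt{s_k}\,\mathrm e^{-\varepsilon t/2}\|v\|_2.$$

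Let $\varphi_t=q_t+\sigma q_{t-1}$. The recurrence for $q_t$ gives
$$\varphi_0=1,\qquad\varphi_t=\sigma\varphi_{t-1}+\beta p_t,\qquad(1-\mu)\varphi_t=p_t-p_{t+1}.$$
By (1) and the first two identities, $y_{ij}(t)=\alpha_{ij}(f_i-f_j)$ with $f=S^{-1/2}\varphi_t(N)v$.

For $|\mu|\le\lambda$ we have $\sqrt{1-\mu}\,|\varphi_t(\mu)|\le4\mathrm e^{-\varepsilon t/2}$. If $\mu\ge0$, this follows from the bound on $q_t$ in Lemma 1. If $\mu<0$, it follows from the third identity and the bound on $p_t$. Consequently
$$\sum_{\{i,j\}\in E}\frac{y_{ij}(t)^2}{\alpha_{ij}}=v^{\mathsf T}\varphi_t(N)^2(I-N)v\le16\,\mathrm e^{-\varepsilon t}\|v\|_2^2.$$
Since $\sum_j\alpha_{kj}\le1$, the Cauchy–Schwarz inequality gives $\sum_j|y_{kj}(t)|\le4\mathrm e^{-\varepsilon t/2}\|v\|_2$. This proves the first statement.

If all initial loads are at least $7\sqrt n\,\Delta$, then a node of speed $1$ has balanced load at least $6\sqrt n\,\Delta$. Hence $\bar x_k\ge6s_k\sqrt n\,\Delta$ for every $k$, and the second statement follows. ∎

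The next result shows that this is optimal up to a constant factor, even if the loads are inspected only between rounds.

**Theorem 10.** Let $h$ and $\ell\le4^h$ be sufficiently large. Run continuous SOS on $G(h,\ell)$ from $x(0)=\bar x+\Delta(\mathbf 1_{V_{2h}^+}-\mathbf 1_{V_{2h}^-})$. Then for some node $k$ and some round $t$,
$$x_k(t)\le\bar x_k-\Omega\big(\Delta\,n^{1/2-O(1/\ell)}\big).$$
In particular, for $\ell\ge h$ a minimum initial load of $\Omega(\sqrt n\,\Delta)$ is needed to avoid negative load.

*Proof.* Apply the odd case of Lemma 5 with $\eta=\varepsilon$, so that $z^2=-\mathrm e^{-2\varepsilon}$. Let $v(t)=x(t)-\bar x$. We have $v(1)=Mv(0)$ and $\rho^{\mathsf T}v(0)=0$, and therefore
$$A(1)=z(\mu-\sigma z)\,g^{\mathsf T}v(0)=\frac{1-\sigma^2z^2}{\beta}\,\Delta|V_{2h}|\ge\frac{\Delta|V_{2h}|}2.$$
Identity (9) holds for $t\ge1$ with $F=0$, and $A(t)\to0$. Hence
$$\frac{\Delta|V_{2h}|}2\le2\|\rho\|_1\sum_{t\ge1}\mathrm e^{-\varepsilon t}\|v(t)\|_\infty=O(\Lambda\sqrt n)\,\max_t\|v(t)\|_\infty.$$
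Since $v(t)$ is odd, its largest absolute value is attained by a negative entry. The claim follows from (11). ∎

## VII. Conclusion

For the standard weights and the optimal $\beta$, the bounds of [1] on arbitrary rounding and on negative load in continuous SOS can each be improved by a factor $\sqrt{1-\lambda}$. In the ranges of the gap stated above, bounded-degree networks admit no further improvement. On homogeneous bounded-degree expanders, the choice of rounding matters far more for SOS than for FOS. The randomized rounding of [1] has deviation $O(\sqrt{\log n})$ with high probability, whereas rounding down can sustain a discrepancy of $\Omega(n^{1/2-\xi})$.

We have not determined the optimal dependence on the degree in Theorem 3. The degree in Theorem 8 also grows as the gap shrinks. It remains open whether a threshold rule can keep the discrepancy at $\Omega(\sqrt{n/(1-\lambda)})$ in the long run on networks of constant degree.
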